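\documentclass[aps,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lmin}[1]{\lambda^{(#1)}_{\min}}

\begin{document}
\title{A sharp threshold for size-independent information recovery from Pauli noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expectation values measured on a quantum device are distorted by noise that is unknown and may be correlated across the whole register. Chen, Yu, Zhu and Wang showed that $\cO(\log(n^k/\delta)/\epsilon^2)$ uses of an unknown $n$-qubit Pauli channel suffice to recover the ideal value of a $k$-local observable of bounded degree. We remove both the degree restriction and the dependence on $n$, and find the noise threshold up to which this is possible. Suppose that the weight-one eigenvalues of the channel are at least a constant $a>\cos(\pi/2k)$, with no assumption on correlations. Then $\cO(\log(1/\delta)/\epsilon^2)$ channel uses and noisy copies suffice for any $k$-local observable of norm at most one. The threshold is sharp for every $k\ge2$. If $a<\cos(\pi/2k)$ and $\epsilon\le1/n$, every algorithm needs $n^{\Omega(1)}\log(1/\delta)/\epsilon^2$ channel uses, even when the noisy state is known exactly and all low-weight eigenvalues are bounded away from zero. In the access model of the earlier work, a polynomial lower bound holds already at $\epsilon=1/6$. For bounded-degree observables we remove the dependence on $n$ at every noise level.
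\end{abstract}

\maketitle

\section{Introduction}
Many quantum algorithms end by estimating an expectation value $\tr(O\sigma)$. A noisy device supplies a corrupted state $\cP(\sigma)$ in place of $\sigma$, and randomised compiling makes it reasonable to model $\cP$ as a Pauli channel~\cite{WE}. \emph{Information recovery} is the task of estimating $\tr(O\sigma)$ from the corrupted state and from black-box access to $\cP$.

Chen, Yu, Zhu and Wang~\cite{CYZW} solved this task for $k$-local observables of \emph{bounded degree}, in which each qubit takes part in boundedly many terms. Their main theorem reaches accuracy $\epsilon$ with probability $1-\delta$ from $\cO(\log(n^k/\delta)/\epsilon^2)$ channel uses. The hidden constant depends on $k$, the degree and the smallest low-weight eigenvalue of the channel. The noisy expectation values of low-weight Pauli operators are assumed to be known exactly.

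Their proof adds up the errors of the individual Pauli terms. The degree bound is what keeps the sum of the absolute Pauli coefficients comparable to $\|O\|$. It excludes dense observables such as spin-glass Hamiltonians, and without it the comparison is false. For example, if $H$ is an $m\times m$ Hadamard matrix, then $m^{-3/2}\sum_{i,j}H_{ij}Z_iZ_{m+j}$ has norm at most one and absolute coefficient sum $\sqrt m$. It is therefore natural to ask whether general $k$-local observables can be recovered as cheaply as sparse ones.

In this work we show that the answer is governed by the single-qubit error rates. Let $a$ be a lower bound on the weight-one eigenvalues of $\cP$. If $a>\cos(\pi/2k)$, every $k$-local observable can be recovered at a cost independent of $n$, however the errors are correlated. If $a<\cos(\pi/2k)$, no algorithm has cost $n^{o(1)}\log(1/\delta)/\epsilon^2$. Equivalently, the critical probability for the noise to flip a single-qubit Pauli operator is
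\begin{equation}
 \sin^2\frac{\pi}{4k},
\end{equation}
which is about $14.6\%$, $6.7\%$ and $3.8\%$ for $k=2,3,4$. Table~\ref{tab} summarises the bounds. Our upper bounds also count the copies of the noisy state, and they need only product inputs and single-qubit Pauli measurements.

\begin{table}[h]
\begin{tabular}{|l|l|l|l|}
\hline
Result & Degree of $O$ & Weight-one eigenvalues & Channel uses\\
\hline
Ref.~\cite{CYZW} & bounded & no further condition & $\cO(\log(n^k/\delta)/\epsilon^2)$\\
Proposition~\ref{prop:sparse} & bounded & no further condition & $\cO(\log(1/\delta)/\epsilon^2)$\\
Theorem~\ref{thm:upper} & arbitrary & $a>\cos(\pi/2k)$ & $\cO(\log(1/\delta)/\epsilon^2)$\\
Theorem~\ref{thm:lower} & arbitrary & $a<\cos(\pi/2k)$ & $n^{\Omega(1)}\log(1/\delta)/\epsilon^2$ for $\epsilon\le1/n$\\
\hline
\end{tabular}
\caption{Cost of recovering a $k$-local observable with $\|O\|\le1$, for fixed $k\ge2$ and $a$. In every row the eigenvalues of weight at most $k$ are bounded away from zero. In the third row this follows from the condition on $a$.}
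\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:analysis} states its guarantee and the lower bounds. Section~\ref{sec:ext} treats stronger noise, Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Pauli channels and observables}
A Pauli channel acts as $\cP(\rho)=\EE\,Q\rho Q$, where the error $Q\in\{I,X,Y,Z\}^{\otimes n}$ has an arbitrary distribution. It is self-adjoint and satisfies $\cP(P)=\lambda_PP$ for each Pauli operator $P$. The number $(1-\lambda_P)/2$ is the probability that $Q$ anticommutes with $P$. We write $|P|$ for the number of non-identity factors of $P$ and set
\begin{equation}
 \lmin{j}=\min_{|P|\le j}\lambda_P .
\end{equation}
Let $V_k$ be the complex span of the Pauli operators with $|P|\le k$. Its hermitian elements are the \emph{$k$-local observables}. They may act on all $n$ qubits and have $\Theta(n^k)$ terms. The operator norm is $\|\cdot\|$.

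Take $3n$ variables $z=(z_{i,b})$, with $i\in[n]$ and $b\in\{X,Y,Z\}$, and put $z^P=\prod_{i:P_i\ne I}z_{i,P_i}$. For $A=\sum_P\alpha_PP\in V_k$ define
\begin{equation}
 F_A(z)=\sum_P\alpha_Pz^P,\qquad
 \|A\|_*=\max\{|F_A(z)|:z\in\mathbb C^{3n},\ |z_{i,b}|\le1\text{ for all }i,b\}.
\end{equation}
This is a norm on $V_k$. We use the same symbol for the induced norms of linear maps and linear functionals on $V_k$.

\subsection{Classical shadows}
A \emph{snapshot} of a state $\rho$~\cite{HKP} is obtained by choosing $b_1,\dots,b_n\in\{X,Y,Z\}$ independently and uniformly, and measuring $b_i$ on qubit $i$. If the outcomes are $o_i\in\{\pm1\}$, we record the vector $y$ with $y_{i,b_i}=3o_i$ and all other entries zero.

A \emph{snapshot of the channel} is obtained in the same way, except that the measured state is $\cP$ applied to the product of the $+1$ eigenstates of $b_1,\dots,b_n$. This is the experiment of Ref.~\cite{FO}. The bases agree with all non-identity factors of $P$ with probability $3^{-|P|}$. Hence
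\begin{equation}\label{eq:unbiased}
 \EE\,y^P=\tr(P\rho)\ \text{ for a state},\qquad
 \EE\,y^P=\lambda_P\ \text{ for the channel},\qquad
 \EE\,(y^P)^2=3^{|P|}\ \text{ in both cases}.
\end{equation}
The following comparison is of a standard type~\cite{VZ,Klimek}. A proof is included in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:norms}
Let $A\in V_k$. Then $\|A\|_*\le4^k\|A\|$. If $r\ge1$ and all $|z_{i,b}|\le r$, then $|F_A(z)|\le r^k\|A\|_*$. For every state $\rho$ we have $|\tr(A\rho)|\le3^k\|A\|_*$.
\end{lemma}

\section{Algorithm for information recovery}\label{sec:alg}
We are given a $k$-local observable $O=\sum_P\alpha_PP$, access to an unknown Pauli channel $\cP$, and copies of $\cP(\sigma)$ for an unknown state $\sigma$. An algorithm achieves \emph{$(\epsilon,\delta)$-recovery} if its output is within $\epsilon$ of $\tr(O\sigma)$ with probability at least $1-\delta$.

As in Ref.~\cite{CYZW}, we start from the identity
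\begin{equation}
 \tr(O\sigma)=\sum_P\alpha_P\lambda_P^{-1}\tr(P\cP(\sigma)).
\end{equation}
We estimate the reciprocals $\lambda_P^{-1}$ directly, by solving $\lambda_Pr_P=1$ with a stochastic approximation scheme~\cite{RM}. Each update uses one snapshot for all $P$ at once. It can therefore be analysed as a single map on $V_k$, which preserves the cancellations between the terms of $O$.

\medskip
\noindent\textbf{Algorithm 1} (Information recovery for general $k$-local observables).

\noindent\emph{Input:} the observable $O$, a parameter $\tau\in(0,1]$, and a sample size $N$.

\noindent\emph{Output:} an estimate of $\tr(O\sigma)$.
\begin{enumerate}
\item Set $j_0=64\cdot9^k/\tau^2$, and set $r_P=0$ for all $|P|\le k$.
\item For $j=1,\dots,N$, take a fresh snapshot $y$ of the channel and update every $r_P$ by
\begin{equation}
 r_P\leftarrow r_P+s_j\,(1-y^Pr_P),\qquad s_j=\frac{4}{\tau(j+j_0)}.
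\end{equation}
\item Take $N$ snapshots $y$ of $\cP(\sigma)$ and average $\sum_P\alpha_Pr_Py^P$ over them.
\item Run steps 1--3 independently $\lceil8\ln(1/\delta)\rceil$ times and return the median.
\end{enumerate}

Steps 1 and 2 depend on neither $O$ nor $\sigma$, so their results can be reused. If $O$ is known in advance, only the $r_P$ with $\alpha_P\ne0$ are needed.

The iteration converges because of the next lemma. Its hypothesis concerns only the single-qubit marginals of the error.

\begin{lemma}\label{lem:key}
Let $0\le\theta<\pi/2k$ and $\tau=\cos k\theta$. Every Pauli channel with $\lmin1\ge\cos\theta$ is invertible on $V_k$, and on this space
\begin{equation}
 \|\cP^{-1}\|_*\le\frac1\tau,\qquad
 \|\id-s\cP\|_*\le1-\frac{s\tau}{2}\quad\text{for }0\le s\le\frac\tau4 .
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app:lemmas}, examines the noise at a point where $|F_A|$ is maximal. There the effect of the noise equals an amplitude of a product of $k$ reflections in $\mathbb C^2$. The single-qubit error rates force these reflections to move the initial vector through a total angle of at most $k\theta<\pi/2$.

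\section{Analysis of sample complexity}\label{sec:analysis}
\begin{theorem}\label{thm:upper}
Let $k\ge1$, $0\le\theta<\pi/2k$, $\tau=\cos k\theta$ and $\epsilon,\delta\in(0,1)$. Let $\cP$ be an $n$-qubit Pauli channel with $\lmin1\ge\cos\theta$, let $\sigma$ be any state, and let $O$ be any $k$-local observable with $\|O\|\le1$. Then Algorithm~1 with
\begin{equation}
 N=\left\lceil\frac{260\cdot6^{4k}}{\tau^2\epsilon^2}\right\rceil
\end{equation}
achieves $(\epsilon,\delta)$-recovery. It uses the channel $N\lceil8\ln(1/\delta)\rceil$ times and consumes equally many copies of $\cP(\sigma)$. If $O$ has $T$ Pauli terms, each snapshot costs $\cO(n+kT)$ arithmetic operations.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For fixed $k$ and $\theta$ the sample complexity is $\cO(\log(1/\delta)/\epsilon^2)$. This is optimal for every fixed $\theta>0$, by Remark~\ref{rem:opt} in Appendix~\ref{app:lower}.

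The angle $\pi/2k$ cannot be increased by any algorithm. The lower bounds below allow ancillas, adaptive and sequential uses of the channel, and joint measurements.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$ and $a<\cos(\pi/2k)$. There is $c>0$ such that, for all large $n$, some $k$-local observable $O$ with $\|O\|\le1$ has the following property. Let $\epsilon\le1/n$ and $\delta\le1/8$. Suppose that an algorithm achieves $(\epsilon,\delta)$-recovery of $O$ for all states and all Pauli channels satisfying
\begin{equation}\label{eq:promise}
 \lmin1\ge a,\qquad\lmin k\ge1-\frac{5}{4k}.
\end{equation}
Then it needs at least $n^c\ln(1/\delta)/\epsilon^2$ channel uses, even if it is given the density matrix of $\cP(\sigma)$. If it is instead given a full description of $\cP$, it needs that many copies of $\cP(\sigma)$.
\end{theorem}

Under \eqref{eq:promise}, every relevant eigenvalue is at least $3/8$, so each individual Pauli term is easy to recover. The hardness comes from the way the terms combine. The proof, in Appendix~\ref{app:lower}, takes for $O$ the return amplitude of many Grover rotations performed in parallel.

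Hardness also appears at constant accuracy. Part (a) of the next result concerns the access model of Ref.~\cite{CYZW}.

\begin{proposition}\label{prop:const}
Fix $k\ge2$ and consider $(1/6,1/3)$-recovery of $k$-local observables with $\|O\|\le1$.

(a) Let $a<\cos(\pi/2k)$ and assume \eqref{eq:promise}. If the information about the state consists of the exact values $\tr(P\cP(\sigma))$ for $|P|\le k$, then $n^{\Omega(1)}$ channel uses are necessary.

(b) Let $a<\cos^2(\pi/2k)$, and assume $\lmin1\ge a$ and $\lmin k\ge1/5$. Then $\exp(\Omega(\sqrt{\log n}))$ channel uses are necessary even if $\cP(\sigma)$ is known exactly. If $\cP$ is known instead, that many copies of $\cP(\sigma)$ are necessary.
\end{proposition}

The proof is in Appendix~\ref{app:const}.

\section{Extension to stronger noise}\label{sec:ext}
In the setting of Ref.~\cite{CYZW} there is no threshold, and an elementary argument removes the factor $\log n$.

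\begin{proposition}\label{prop:sparse}
Suppose that $|\lambda_P|\ge\eta$ for all $|P|\le k$, where $\eta>0$ is known. Let $O=\sum_P\alpha_PP$ be $k$-local and put $\|\alpha\|_1=\sum_P|\alpha_P|$. Then $(\epsilon,\delta)$-recovery is possible with
\begin{equation}
 \left\lceil\frac{36\cdot3^k\|\alpha\|_1^2}{\eta^2\epsilon^2}\right\rceil\lceil8\ln(1/\delta)\rceil
\end{equation}
snapshots of the channel and equally many snapshots of $\cP(\sigma)$.
\end{proposition}

The proof is in Appendix~\ref{app:sparse}. If at most $d$ terms of a $k$-local observable act on each qubit, then $\|\alpha\|_1\le C_{k,d}\|O\|$ by Corollary~12 of Ref.~\cite{HCP}. The cost is then $\cO(\log(1/\delta)/\epsilon^2)$. For general $k$-local observables, Cauchy--Schwarz gives $\|\alpha\|_1^2=\cO(n^k)\|O\|^2$. Hence the complexity in the regime of Theorem~\ref{thm:lower} is $n^{\Theta(1)}\log(1/\delta)/\epsilon^2$.

\section{Comparison with prior work}\label{sec:prior}
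\textit{Comparison with information recovery for bounded-degree observables.}
The problem, and the idea of rescaling Pauli coefficients using shadows of the channel, are taken from Ref.~\cite{CYZW}. That paper proves an $\Omega(\log(n^k)/\epsilon^2)$ lower bound for learning \emph{all} low-weight eigenvalues. There is no conflict with our results, because recovery does not require all the estimates to be accurate at once. Its upper-bound proof does give one event on which all bounded-degree observables are recovered from exact noisy expectation values. Our guarantees concern any fixed pair $(O,\sigma)$. The same calibration data serve $m$ prescribed pairs if $\delta$ is replaced by $\delta/m$.

\textit{Comparison with robust shadows and error mitigation.}
Calibrating and dividing out Pauli eigenvalues also underlies robust shadow estimation~\cite{CYZF,Hu} and twirled readout mitigation~\cite{BMT}. Their guarantees for local observables concern one Pauli operator or an observable supported on $k$ qubits, and in that case size-independent bounds were already known~\cite{CYZF}. Proposition~\ref{prop:sparse} is a termwise extension of such bounds. Theorem~\ref{thm:upper} replaces the coefficient sum by the operator norm.

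The truncated Neumann series of Ref.~\cite{WCW} has size-independent overhead under global conditions. For readout noise, the whole $n$-bit string must be read correctly with probability above $1/2$. For Pauli noise, the stated overhead depends on the smallest of all $4^n$ eigenvalues. Both quantities decay exponentially in $n$ under independent noise of fixed strength.

\textit{Comparison with polynomial inequalities.}
For independent bit flips with weight-one eigenvalue $a>0$, Eskenazis and Ivanisvili~\cite{EI} bound the inverse noise operator on degree-$k$ functions by the Chebyshev value $T_k(1/a)$. This is finite for all $a>0$, so our threshold reflects correlations. For correlated flips, the $\cO(k^2)$ bound on the fractional block sensitivity of bounded polynomials~\cite{ABK,AB} implies a bounded inverse when the flip rates are below a small constant times $1/k^2$. Lemma~\ref{lem:key} reaches the exact threshold. The phenomenon of a large inverse despite Fourier coefficients bounded away from zero is classical in harmonic analysis~\cite{Nik}.

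\textit{Sources of the techniques.}
Lemma~\ref{lem:key} uses the factorisation familiar from quantum signal processing~\cite{Haah}, the angle argument for the optimality of Grover search~\cite{Grover,Zalka}, and a numerical-range argument in the manner of Ref.~\cite{LP}. The quadratically spaced nodes in Appendix~\ref{app:const} are modelled on the dual polynomial for OR~\cite{Spalek}.

\section{Concluding remarks}\label{sec:end}
We have shown that $\cos(\pi/2k)$ is the threshold for recovering all $k$-local observables at cost $\cO(\log(1/\delta)/\epsilon^2)$. With weaker noise, neither bounded degree nor any restriction on correlations is needed. With stronger noise, the cost acquires a polynomial factor in $n$.

Several questions remain. We have not treated the critical value $a=\cos(\pi/2k)$, and we have not optimised the factor $6^{4k}$. Moreover, if the accuracy is held constant and the entire noisy state is known, we locate the transition only between $\cos^2(\pi/2k)$ and $\cos(\pi/2k)$. This leaves a factor smaller than two in the flip rate.

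\begin{thebibliography}{99}
\bibitem{WE} J. J. Wallman and J. Emerson, Noise tailoring for scalable quantum computation via randomized compiling, Phys. Rev. A \textbf{94}, 052325 (2016).
\bibitem{CYZW} Y. Chen, Z. Yu, C. Zhu, and X. Wang, Efficient information recovery from Pauli noise via classical shadow, arXiv:2305.04148.
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{FO} S. T. Flammia and R. O'Donnell, Pauli error estimation via population recovery, Quantum \textbf{5}, 549 (2021).
\bibitem{VZ} A. Volberg and H. Zhang, Noncommutative Bohnenblust--Hille inequalities, arXiv:2210.14468.
\bibitem{Klimek} M. Klimek, Metrics associated with extremal plurisubharmonic functions, Proc. Amer. Math. Soc. \textbf{123}, 2763 (1995).
\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, Ann. Math. Statist. \textbf{22}, 400 (1951).
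\bibitem{HCP} H.-Y. Huang, S. Chen, and J. Preskill, Learning to predict arbitrary quantum processes, arXiv:2210.14894.
\bibitem{CYZF} S. Chen, W. Yu, P. Zeng, and S. T. Flammia, Robust shadow estimation, arXiv:2011.09636.
\bibitem{Hu} H.-Y. Hu \emph{et al.}, Demonstration of robust and efficient quantum property learning with shallow shadows, arXiv:2402.17911.
\bibitem{BMT} E. van den Berg, Z. K. Minev, and K. Temme, Model-free readout-error mitigation for quantum expectation values, arXiv:2012.09738.
\bibitem{WCW} K. Wang, Y.-A. Chen, and X. Wang, Mitigating quantum errors via truncated Neumann series, arXiv:2111.00691.
\bibitem{EI} A. Eskenazis and P. Ivanisvili, Polynomial inequalities on the Hamming cube, arXiv:1902.02406.
\bibitem{ABK} A. Anshu, S. Ben-David, and S. Kundu, On query-to-communication lifting for adversary bounds, Proc. CCC (2021).
\bibitem{AB} A. Agarwal and S. Ben-David, Oracle separations for the quantum-classical polynomial hierarchy, arXiv:2410.19062.
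\bibitem{Nik} N. Nikolski, In search of the invisible spectrum, Ann. Inst. Fourier \textbf{49}, 1925 (1999).
\bibitem{Haah} J. Haah, Product decomposition of periodic functions in quantum signal processing, Quantum \textbf{3}, 190 (2019).
\bibitem{Grover} L. K. Grover, A fast quantum mechanical algorithm for database search, Proc. STOC (1996).
\bibitem{Zalka} C. Zalka, Grover's quantum searching algorithm is optimal, Phys. Rev. A \textbf{60}, 2746 (1999).
\bibitem{LP} G. Lumer and R. S. Phillips, Dissipative operators in a Banach space, Pacific J. Math. \textbf{11}, 679 (1961).
\bibitem{Spalek} R. \v{S}palek, A dual polynomial for OR, arXiv:0803.4516.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, 2009), Chapter 2.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:norms} and~\ref{lem:key}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:norms}]
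If a univariate polynomial $g$ has degree at most $d$, the maximum principle applied to $w^dg(1/w)$ gives
\begin{equation}\label{eq:growth}
 |g(r)|\le r^d\max_{|w|=1}|g(w)|\qquad(r\ge1).
\end{equation}
Taking $g(w)=F_A(wz/r)$ proves the second claim. The third follows because $\tr(A\rho)=\EE F_A(y)$ for a snapshot $y$ of $\rho$.

For the first claim, let $z$ lie in the unit polydisc. Put $\zeta=\frac8{17}\re z+\frac{8i}{15}\operatorname{Im}z$, so that $z=(4\zeta+\bar\zeta/4)/2$. The polynomial
\[
 g(w)=w^kF_A\big((w\zeta+\bar\zeta/w)/2\big)
\]
has degree at most $2k$. For $|w|=1$, the argument of $F_A$ is real and its entries have modulus at most $8/15<1/\sqrt3$. It is therefore the list of Bloch vectors of a product state $\rho$, and $|g(w)|=|\tr(A\rho)|\le\|A\|$. Now \eqref{eq:growth} gives $4^k|F_A(z)|=|g(4)|\le4^{2k}\|A\|$.
\end{proof}

Lemma~\ref{lem:key} rests on an inequality in one variable.

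\begin{lemma}\label{lem:uni}
Let $0\le\theta<\pi/2k$. Let $H$ be a complex polynomial of degree at most $k$, with $|H|\le1$ on the unit circle and $H(1)=1$. Then $H'(1)$ is real, and if $H'(1)\le k\sin^2(\theta/2)$, then $\re H(-1)\ge\cos k\theta$.
\end{lemma}
\begin{proof}
By the Fej\'er--Riesz theorem there is a polynomial $G$ of degree at most $k$ with $|H|^2+|G|^2=1$ on the unit circle. The vector polynomial $v=(H,G)$ has unit length there, and $v(1)=e:=(1,0)$. We claim that
\begin{equation}\label{eq:factor}
 v(w)=U_1(w)\cdots U_k(w)\,e,\qquad U_l(w)=I-\Pi_l+w\Pi_l,
\end{equation}
for some orthogonal projections $\Pi_l$ on $\mathbb C^2$, possibly zero.

Suppose that $v=\sum_{j=0}^dv_jw^j$ with $d\ge1$ and $v_d\ne0$. The coefficient of $w^d$ in $\|v(w)\|^2=1$ shows that $v_0\perp v_d$. Let $\Pi$ project onto $v_d$. Then $(I-\Pi+w^{-1}\Pi)v(w)$ is a polynomial of degree at most $d-1$. It has unit length on the circle and equals $e$ at $w=1$. Induction proves \eqref{eq:factor}.

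Put $q_l=\langle e,\Pi_le\rangle\ge0$. Differentiating \eqref{eq:factor} gives $H'(1)=\sum_lq_l$. Under the hypothesis this sum is at most $k\sin^2(\pi/4k)\le1/2$, so each $1-2q_l$ lies in $[0,1]$.

The angle $\arccos\re\langle u,u'\rangle$ is a unitarily invariant metric on unit vectors. The reflection $U_l(-1)$ moves $e$ by the angle $\arccos(1-2q_l)$. By the triangle inequality and the concavity of $\arccos$ on $[0,1]$,
\[
 \arccos\re H(-1)\le\sum_{l=1}^k\arccos(1-2q_l)\le k\arccos\Big(1-\frac2kH'(1)\Big)\le k\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For an index $j=(i,b)$, let $\beta_j=1$ if the factor $Q_i$ of the random error anticommutes with $b$, and let $\beta_j=0$ otherwise. Then
\begin{equation}\label{eq:action}
 \EE\beta_j\le\sin^2(\theta/2),\qquad F_{\cP(A)}(z)=\EE\,F_A\big(((-1)^{\beta_j}z_j)_j\big).
\end{equation}
In particular $\|\cP\|_*\le1$.

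Let $A\ne0$, and let $z$ maximise $|F_A|$ on the closed unit polydisc. After rescaling $A$ by a complex number, we may assume $F_A(z)=\|A\|_*=1$. Put $c_j=z_j\,\partial_jF_A(z)$.

The polynomial $F_A$ is affine in each variable, so replacing $z_j$ by $wz_j$ changes its value to $1-c_j+c_jw$. This has modulus at most one for all $|w|\le1$. Hence $|1-c_j|+|c_j|\le1$, which means $c_j\in[0,1]$. Next, Lemma~\ref{lem:norms} gives $\re F_A(rz)\le r^k$ for $r\ge1$, with equality at $r=1$. Differentiating at $r=1$ yields $\sum_jc_j\le k$.

Now define
\[
 H(w)=\EE\,F_A\big((w^{\beta_j}z_j)_j\big).
\]
This polynomial has degree at most $k$, is bounded by one on the unit circle, and satisfies $H(1)=1$. Moreover,
\[
 H'(1)=\sum_jc_j\,\EE\beta_j\le k\sin^2(\theta/2).
\]
Lemma~\ref{lem:uni} and \eqref{eq:action} give $\re F_{\cP(A)}(z)\ge\tau$. Evaluating at $z$ and undoing the rescaling, we obtain
\[
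 \|uA+\cP(A)\|_*\ge(u+\tau)\|A\|_*\qquad\text{for all }u\ge0,\ A\in V_k .
\]
Taking $u=0$ proves the first claim. Taking $u=1/s$ gives $\|(\id+s\cP)^{-1}\|_*\le1/(1+s\tau)$. Since $\id-s\cP=(\id+s\cP)^{-1}(\id-s^2\cP^2)$, for $0<s\le\tau/4$ we get
\[
 \|\id-s\cP\|_*\le\frac{1+s^2}{1+s\tau}=1-\frac{s(\tau-s)}{1+s\tau}\le1-\frac35s\tau.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first bound the calibration error of one run, and then add the error from sampling the noisy state. We may assume $O\ne0$.

\textit{Calibration error.}
Let $y$ be the $j$th snapshot of the channel, and define $\cY_j$ on $V_k$ by $\cY_j(P)=y^PP$. These maps are independent, and $\EE\cY_j=\cP$ by \eqref{eq:unbiased}. The map $\cY_j$ multiplies each variable of $F_A$ by a number of modulus at most $3$. Hence $\|\cY_j\|_*\le3^k$ by Lemma~\ref{lem:norms}.

Let $\cR_j$ be the map $P\mapsto r_PP$ after $j$ updates. Thus $\cR_0=0$ and $\cR_j=\cR_{j-1}+s_j(\id-\cY_j\cR_{j-1})$. All these maps are diagonal in the Pauli basis, so they commute. Put $A=O/\|O\|_*$ and $D_j=\cP\cR_j(A)-A$. Then $D_0=-A$ and
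\begin{equation}\label{eq:rec}
 D_j=(\id-s_j\cP)D_{j-1}+s_j(\cP-\cY_j)(D_{j-1}+A).
\end{equation}
Define
\[
 d_j=\sup_{\|\ell\|_*\le1}\EE|\ell(D_j)|^2,
\]
where $\ell$ ranges over deterministic linear functionals on $V_k$. We claim that
\begin{equation}\label{eq:dj}
 d_j\le\frac{j_0}{j+j_0}.
\end{equation}
This holds for $j=0$. Assume it for $j-1$, write $m=j+j_0$, and apply a functional $\ell$ of norm at most one to \eqref{eq:rec}. Given the earlier snapshots, the first term is fixed and the second has mean zero. Their second moments therefore add.

Since $s_j\le\tau/4$, Lemma~\ref{lem:key} shows that $\ell\circ(\id-s_j\cP)$ has norm at most $1-2/m$. The first term thus contributes at most $(1-2/m)d_{j-1}$.

For the second term, bound the conditional variance by the conditional second moment. The functional $\ell\circ\cY_j$ has norm at most $3^k$ and is independent of $D_{j-1}$. Conditioning on $\cY_j$, we find that the contribution is at most
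\[
 s_j^2\,\EE|\ell(\cY_j(D_{j-1}+A))|^2\le s_j^2\,9^k(2d_{j-1}+2)\le4\cdot9^ks_j^2=\frac{j_0}{m^2}.
\]
Consequently
\[
 d_j\le\frac{m-2}{m}\cdot\frac{j_0}{m-1}+\frac{j_0}{m^2}\le\frac{j_0}{m},
\]
which proves \eqref{eq:dj}.

\textit{Total error.}
Given $\cR_N$, the average computed in step 3 has mean
\[
 \tr\big(\cR_N(O)\,\cP(\sigma)\big)=\tr(O\sigma)+\|O\|_*\tr(D_N\sigma).
\]
By Lemma~\ref{lem:norms} and \eqref{eq:dj}, the last term has second moment at most
\[
 16^k\cdot9^k\cdot\frac{j_0}{N}=\frac{64\cdot6^{4k}}{\tau^2N}.
\]
A single summand in step 3 equals $\|O\|_*\,\ell_y(D_N+A)$, where $\ell_y(B)=F_{\cP^{-1}(B)}(y)$ and $y$ is a snapshot of the noisy state. By Lemmas~\ref{lem:norms} and~\ref{lem:key}, $\|\ell_y\|_*\le3^k/\tau$. Since $y$ is independent of $D_N$, the expected conditional variance of the average is at most
\[
 \frac{16^k\cdot9^k(2d_N+2)}{\tau^2N}\le\frac{4\cdot144^k}{\tau^2N}.
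\]
The mean squared error of one run is therefore at most $65\cdot6^{4k}/(\tau^2N)\le\epsilon^2/4$. By Markov's inequality, a run errs by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $R$ runs does so with probability at most $e^{-R/8}$. The operation count is immediate from the algorithm.\hfill$\square$

\section{Optimality of the threshold: proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Reduction to bit flips}
All our hard instances are classical. We regard $\{\pm1\}^n$ as a group under coordinatewise multiplication, with convolution $*$ and point mass $\iota$ at the identity. For a signed measure $\nu$, write $\nu(f)=\sum_x\nu(x)f(x)$, $\|\nu\|_1=\sum_x|\nu(x)|$, and $\widehat\nu(S)=\nu(\prod_{i\in S}x_i)$.

A real polynomial $f$ of degree at most $k$ defines the $k$-local observable $f(Z_1,\dots,Z_n)$, whose norm is $\max_x|f(x)|$. A distribution $\sigma$ defines a diagonal state. A distribution $p$ defines the Pauli channel that samples $e\sim p$ and applies $X$ wherever $e_i=-1$. This channel maps $\sigma$ to $p*\sigma$. Its eigenvalue on $P$ is $\widehat p(S)$, where $S=\{i:P_i\in\{Y,Z\}\}$. If each qubit is flipped with probability at most $q$, a union bound gives $\lmin j\ge1-2jq$.

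Any protocol that uses this channel $N$ times can be simulated from $N$ independent samples of $p$. Likewise, copies of a diagonal state can be prepared from samples of its distribution. By the Bretagnolle--Huber inequality~\cite{Tsy}, the two error probabilities of a test between $p'$ and $p$ from $N$ samples sum to at least $\frac12\exp(-N\,\mathrm{KL}(p'\|p))$. If both are at most $\delta$, then
\begin{equation}\label{eq:test}
 N\ge\frac{\ln(1/4\delta)}{\mathrm{KL}(p'\|p)},\qquad\text{where }\
 \mathrm{KL}(p'\|p)\le\sum_x\frac{(p'(x)-p(x))^2}{p(x)} .
\end{equation}

\begin{remark}\label{rem:opt}
Let $0<a<1$, $\epsilon\le(1-a)/6$ and $\lambda=(1+a)/2$. Take one qubit and $O=Z$. The two instances $(\lambda_Z,\tr(Z\sigma))=(\lambda,1-3\epsilon)$ and $((1-3\epsilon)\lambda,1)$ satisfy $\lmin1\ge a$ and have the same noisy state. Their answers differ by $3\epsilon$. The divergence of the second error distribution from the first is at most $9\epsilon^2/(1-\lambda^2)$. By \eqref{eq:test}, $\Omega((1-a)\log(1/\delta)/\epsilon^2)$ channel uses are necessary for $\delta\le1/8$.
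\end{remark}

\subsection{A bounded polynomial from Grover rotations}
Let $0<\theta<\pi$ and $\gamma>0$, and let $M$ be a large integer. Put
\[
 q=\sin^2(\theta/2)+2\gamma,\qquad\Omega=\{\omega\in\{0,1\}^M:|\omega|\le qM\},
\]
where $|\omega|$ is the Hamming weight. On $(\mathbb R^2)^{\otimes M}$, with basis indexed by $\{0,1\}^M$, define
\[
 v=\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big)^{\mathsf T},\qquad\psi=v^{\otimes M},\qquad W=(2vv^{\mathsf T}-I)^{\otimes M}.
\]
For $x\in\{\pm1\}^\Omega$, let $\Delta_x$ be the diagonal matrix with entries $x_\omega$ on $\Omega$ and zero elsewhere. Set
\begin{equation}\label{eq:g}
 g(x)=\psi^{\mathsf T}(W\Delta_x)^k\psi=\sum_{\bm\omega\in\Omega^k}C(\bm\omega)\,x_{\omega^1}\cdots x_{\omega^k}.
\end{equation}
Here $\bm\omega=(\omega^1,\dots,\omega^k)$ and $C(\bm\omega)=\psi_{\omega^1}W_{\omega^1\omega^2}\cdots W_{\omega^{k-1}\omega^k}\psi_{\omega^k}$, since $W\psi=\psi$. The matrix $W$ is orthogonal, so $|g|\le1$.

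For $J\subseteq[M]$, define $\chi_J\in\{\pm1\}^\Omega$ by $\chi_J(\omega)=(-1)^{\sum_{i\in J}\omega_i}$.

\begin{lemma}\label{lem:grover}
If $|J|\le\gamma M$, then $|g(\chi_J)-(\cos k\theta)^{|J|}|\le ke^{-\gamma^2M}$.
\end{lemma}
\begin{proof}
We have $\Delta_{\chi_J}=Z_J\Pi$, where $Z_J=\prod_{i\in J}Z_i$ and $\Pi$ projects onto the coordinates in $\Omega$. The matrix $(2vv^{\mathsf T}-I)Z$ is a rotation by $\theta$. Hence $\psi^{\mathsf T}(WZ_J)^k\psi=(\cos k\theta)^{|J|}$.

Each $\psi_l=(WZ_J)^l\psi$ is a product unit vector whose factors outside $J$ equal $v$. Under the distribution given by its squared entries, $|\omega|$ is stochastically dominated by $|J|+\operatorname{Bin}(M,\sin^2(\theta/2))$. Hoeffding's inequality gives $\|(I-\Pi)\psi_l\|^2\le e^{-2\gamma^2M}$. The claim follows from
\[
 (WZ_J\Pi)^k\psi-\psi_k=\sum_{l=0}^{k-1}(WZ_J\Pi)^{k-1-l}\,WZ_J(\Pi-I)\psi_l.\qedhere
\]
\end{proof}

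\subsection{A channel with a large inverse}
We have $a<\cos(\pi/2k)$ and $2k\sin^2(\pi/4k)\le\pi^2/8k<5/4k$. We may therefore fix $\theta$ slightly larger than $\pi/2k$, and a small $\gamma\in(0,1)$, such that
\begin{equation}\label{eq:params}
 \kappa:=-\cos k\theta>0,\qquad1-2q>a,\qquad1-2kq>1-\frac5{4k}>0 .
\end{equation}
For $\bm\omega\in\Omega^k$ put $\varsigma_i(\bm\omega)=(-1)^{\omega^1_i+\dots+\omega^k_i}$ and $L(\bm\omega)=\sum_{i=1}^M\varsigma_i(\bm\omega)$. Then $L(\bm\omega)\ge(1-2kq)M>0$. Consider the real function
\[
 \Gamma(t)=\sum_{\bm\omega\in\Omega^k}C(\bm\omega)e^{-tL(\bm\omega)} .
\]
Although every summand decays, we show that $\Gamma$ first grows exponentially. Expanding $e^{-tL}=\prod_i(\cosh t-\varsigma_i\sinh t)$ gives
\begin{equation}\label{eq:expand}
 \Gamma(t)=\sum_{J\subseteq[M]}(\cosh t)^{M-|J|}(-\sinh t)^{|J|}g(\chi_J).
\end{equation}
If $g(\chi_J)$ is replaced by $(-\kappa)^{|J|}$, the sum becomes $(\cosh t+\kappa\sinh t)^M$. By convexity of the exponential, this is at least $e^{\kappa tM}$.

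We bound the error of this replacement for $0\le t\le t_0:=\gamma^2/4$. The absolute coefficients in \eqref{eq:expand} equal $e^{tM}$ times the probabilities of a random set $J$ that contains each index independently with probability $e^{-t}\sinh t\le\gamma/2$. Such a set has more than $\gamma M$ elements with probability at most $e^{-\gamma^2M/2}$. By Lemma~\ref{lem:grover} and $|g|\le1$, the error is at most
\[
 e^{\gamma^2M/4}\big(ke^{-\gamma^2M}+2e^{-\gamma^2M/2}\big)=o(1).
\]
Thus, for large $M$,
\begin{equation}\label{eq:transient}
 \Gamma(t)\ge\tfrac12e^{\kappa tM}\qquad(0\le t\le t_0).
\end{equation}

We now double the construction, so that the inverse of the channel becomes an integral of $\Gamma^2$. Take $M=\lfloor\log_4n\rfloor$ and label $|\Omega|^2\le n$ of the qubits by $\Omega\times\Omega$. The other qubits are idle. Define
\[
 f(x)=\sum_{\bm\omega,\bm\omega'\in\Omega^k}C(\bm\omega)C(\bm\omega')\prod_{l=1}^kx_{(\omega^l,\omega'^l)} .
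\]
This has the form \eqref{eq:g} with $\psi\otimes\psi$ and $W\otimes W$, so $|f|\le1$. Our observable is $O=f(Z_1,\dots,Z_n)$.

Let $G$ be the group of sign vectors $\chi_J\otimes\chi_{J'}$ with $J,J'\subseteq[M]$. For large $M$, the set $\Omega$ contains all strings of weight at most one, so $G\cong\mathbb Z_2^{2M}$. Its $2M$ generators are the vectors with $|J|+|J'|=1$. Let $p$ be uniform on the set consisting of these generators and the identity. It flips qubit $(\omega,\omega')$ with probability $(|\omega|+|\omega'|)/(2M+1)\le q$. By \eqref{eq:params}, the channel satisfies \eqref{eq:promise} with a margin independent of $n$.

Every Fourier coefficient of $p$ on $G$ is an odd integer divided by $2M+1$. Hence $p$ has a convolution inverse $p^{-1}$ supported on $G$. It has total mass one, and Fourier inversion gives $|p^{-1}(x)|\le2M+1$.

The monomial of $f$ indexed by $(\bm\omega,\bm\omega')$ is a character, and its mean under $p$ is $(1+L(\bm\omega)+L(\bm\omega'))/(2M+1)$. Therefore
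\[
 K:=p^{-1}(f)=(2M+1)\sum_{\bm\omega,\bm\omega'}\frac{C(\bm\omega)C(\bm\omega')}{1+L(\bm\omega)+L(\bm\omega')}
 =(2M+1)\int_0^\infty e^{-t}\,\Gamma(t)^2\,dt .
\]
The integrand is nonnegative. Restricting to $[t_0/2,t_0]$ and using \eqref{eq:transient}, we obtain for large $M$
\begin{equation}\label{eq:K}
 K\ge(2M+1)\frac{t_0}{8}e^{-t_0}e^{\kappa t_0M}\ge5(2M+1)e^{\kappa t_0M/2}.
\end{equation}

\subsection{Two indistinguishable instances}
Let $u$ be uniform on $G$ and put $h=5\epsilon/K$. Since $\epsilon\le1/n\le4^{-M}$, the bound \eqref{eq:K} gives $h(2M+1)\le1/|G|$. Hence the following are probability distributions:
\[
 p'=(1-h)p+h\iota,\qquad\sigma=\tfrac12(\iota+u),\qquad\sigma'=\tfrac12\big((1-h)\iota+hp^{-1}+u\big).
\]
The channel $p'$ also flips each qubit with probability at most $q$, so it satisfies \eqref{eq:promise}. Direct calculation gives
\[
 p*\sigma'=\tfrac12(p'+u)=p'*\sigma,\qquad
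 \sigma'(f)-\sigma(f)=\tfrac h2\big(K-\iota(f)\big)>2\epsilon .
\]
The instances $(p,\sigma')$ and $(p',\sigma)$ thus have the same noisy state, and any recovery algorithm distinguishes them. Since $p$ gives mass $1/(2M+1)$ to the identity, the second inequality in \eqref{eq:test} gives $\mathrm{KL}(p'\|p)\le2Mh^2$. By \eqref{eq:test} and \eqref{eq:K}, the number of channel uses is at least
\[
 \frac{K^2\ln(1/4\delta)}{50M\epsilon^2}\ge\frac{n^c\ln(1/\delta)}{\epsilon^2}
\]
for a suitable $c>0$, all $\delta\le1/8$ and all large $n$.

If the channel is known to be $p$, compare the inputs $\sigma'$ and $\sigma$. Their noisy states are $(p'+u)/2$ and $(p+u)/2$. By convexity, their divergence is at most $\mathrm{KL}(p'\|p)$. The same bound therefore holds for the number of copies.\hfill$\square$

\section{Proof of Proposition~\ref{prop:const}}\label{app:const}
We keep the conventions of Appendix~\ref{app:lower}. Both parts use the following way of turning an approximate kernel vector into two instances.

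\begin{lemma}\label{lem:pair}
Let $p$ be a distribution, and let $\nu,\xi$ be real signed measures with $\|\nu\|_1\le1$ and $\|\xi\|_1\le\beta\le1/100$. Suppose that $\widehat p\,\widehat\nu=\widehat\xi$ on a family $\mathcal S$ of sets containing $\emptyset$. Suppose also that $\nu(f)\ge0.9$ for some $f$ with $|f|\le1$. Then there are distributions $p_\pm$ and $\sigma_\pm$ such that
\[
 \|p_\pm-p\|_1\le5\beta,\qquad\widehat p_+\widehat\sigma_+=\widehat p_-\widehat\sigma_-\ \text{on }\mathcal S,\qquad\sigma_+(f)-\sigma_-(f)>\tfrac13 .
\]
\end{lemma}
\begin{proof}
Split $\nu=\nu_+-\nu_-$ into its positive and negative parts, and put $s_\pm=2\iota+\nu_\pm$. Their masses $m_\pm$ satisfy $|m_+-m_-|=|\widehat\xi(\emptyset)|\le\beta$, and so $m_\pm\le(5+\beta)/2$. By the Neumann series, $s_-$ has a convolution inverse of norm at most one. Put $\zeta=\xi*s_-^{-1}$, so that $\|\zeta\|_1\le\beta$, and define
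\[
 r_+=p+\tfrac12s_-*|\zeta|,\qquad r_-=p+\zeta+\tfrac12s_+*|\zeta| .
\]
Since $s_+\ge2\iota$, both measures $r_\pm-p$ are nonnegative. Their masses are at most $5\beta/2$. Moreover,
\[
 r_+*s_+-r_-*s_-=p*\nu-\xi ,
\]
whose Fourier coefficients vanish on $\mathcal S$. In particular, the two convolutions on the left have equal mass.

Let $p_\pm$ and $\sigma_\pm$ be the normalisations of $r_\pm$ and $s_\pm$. The first two claims follow. Finally,
\[
 \sigma_+(f)-\sigma_-(f)=\frac{\nu(f)+(m_--m_+)\sigma_-(f)}{m_+}\ge\frac{0.89}{2.505}>\frac13.\qedhere
\]
\end{proof}

An algorithm for $(1/6,1/3)$-recovery distinguishes the two instances with advantage $1/3$. If its information about the state is the same in both, it needs at least $1/(15\beta)$ channel uses, because $p_+$ and $p_-$ have total variation distance at most $5\beta$. If $\mathcal S$ contains all sets, then $p*\sigma_+$ and $p*\sigma_-$ also have distance at most $5\beta$. In that case $1/(15\beta)$ copies are needed when the channel is known to be $p$. Finally, when $\beta\to0$, any eigenvalue bound that $p$ satisfies with a fixed margin also holds for $p_\pm$.

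\begin{proof}[Proof of part (a)]
Take $p$ from Appendix~\ref{app:lower}. Let $E$ be the space of real polynomials of degree at most $k$ on $\{\pm1\}^n$, with the supremum norm. Let $\mathcal T$ be convolution with $p$ on $E$. Its eigenvalues are positive, and $\|\mathcal T^{-1}\|\ge K$, because $K$ is the value of $\mathcal T^{-1}f$ at the identity.

An operator and its adjoint have equal norms. Hence some functional $\ell$ on $E$ has $\|\ell\|=1$ and $\|\ell\circ\mathcal T\|\le1/K$. By Hahn--Banach, $\ell$ and $\ell\circ\mathcal T$ are represented by signed measures $\nu$ and $\xi$ of the same respective norms. Then $\widehat p\,\widehat\nu=\widehat\xi$ on all sets of size at most $k$.

Apply Lemma~\ref{lem:pair} with $\beta=1/K$ and a unit vector of $E$ on which $\ell$ equals one. The two noisy states are diagonal, and they have the same Pauli expectation values up to weight $k$. Thus $K/15=n^{\Omega(1)}$ channel uses are needed.
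\end{proof}

\begin{proof}[Proof of part (b)]
Fix a small $\gamma>0$ and let $M=\lfloor\log_2n\rfloor$.

\textit{Step 1: a polynomial that detects parity.}
We construct sign vectors $\chi_1,\dots,\chi_M$ on at most $2^M$ qubits and a polynomial $g$ of degree at most $k$ with $|g|\le1$. Write $\chi_J=\prod_{i\in J}\chi_i$, and let $\mu$ be the law of $\chi_i$ for a uniform index $i$. For some constant $\gamma'>0$ and all large $M$, we require
\begin{align}
 (-1)^{|J|}g(\chi_J)&\ge0.9&&\text{for }|J|\le\gamma'M,\label{eq:parity}\\
 \widehat\mu(S)&\ge\cos(\pi/k)-4\gamma&&\text{for }|S|=1,\label{eq:mu1}\\
 \widehat\mu(S)&\ge-\tfrac12-4k\gamma&&\text{for }|S|\le k.\label{eq:muk}
\end{align}
For $k\ge3$, use Lemma~\ref{lem:grover} with $\theta=\pi/k$ and $\gamma'=\gamma$. The bounds on $\widehat\mu$ follow from $\widehat\mu(S)\ge1-2|S|q$ and $2k\sin^2(\pi/2k)\le3/2$.

For $k=2$, label the qubits by $y\in\mathbb F_2^r$, where $r=\lfloor\gamma^2M\rfloor$. Choose $b_1,\dots,b_M\in\mathbb F_2^r$ independently and uniformly, and put $\chi_i(y)=(-1)^{b_i\cdot y}$. By Hoeffding's inequality, $M^{-1}\sum_i\chi_i(y)\ge-2\gamma$ for all $y$, except with probability $2^re^{-2\gamma^2M}=o(1)$. Since $\chi_i(y)\chi_i(y')=\chi_i(y+y')$, this gives \eqref{eq:mu1} and \eqref{eq:muk}.

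If $\gamma'$ is small enough, there are only $o(2^r)$ nonempty sets $J$ with $|J|\le2\gamma'M$. With probability $1-o(1)$, none of them has $\sum_{i\in J}b_i=0$. The vectors $\chi_J$ with $|J|\le\gamma'M$ are then orthogonal. The polynomial
\[
 g(x)=\sum_{|J|\le\gamma'M}(-1)^{|J|}\big(2^{-r}\langle\chi_J,x\rangle\big)^2
\]
is bounded by one by Bessel's inequality, and it satisfies \eqref{eq:parity}.

\textit{Step 2: the channel.}
Fix a large odd integer $T$ and put $d=\lfloor\sqrt{\gamma'M/(64T)}\rfloor$. Consider the $d+1$ nodes $0$ and $1+Ti^2$ for $0\le i<d$. In increasing order their parities alternate, and all of them are at most $Td^2$. Give the node $t$ a weight $\phi_t$ proportional to $\prod_{t'\ne t}|t-t'|^{-1}$, with total weight one. Put $\Phi(w)=\sum_t\phi_tw^t$. A divided difference of order $d$ annihilates polynomials of lower degree, so
\begin{equation}\label{eq:moments}
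 \sum_t(-1)^t\phi_t\,t^j=0\qquad(0\le j<d).
\end{equation}
For $1\le i<d$, evaluating the products gives
\[
 \frac{\phi_{1+Ti^2}}{\phi_1}=\frac{2\,((d-1)!)^2}{(1+Ti^2)(d-1-i)!\,(d-1+i)!}\le\frac{2}{Ti^2}.
\]
The nodes other than $0$ and $1$ therefore carry weight at most $4/T$. By \eqref{eq:moments} with $j=0$, the even and the odd nodes each carry weight $1/2$. It follows that $|\Phi(w)-(1+w)/2|\le8/T$ for $|w|\le1$.

Let $p=\Phi(\mu)$, where powers are convolution powers. This is a probability distribution. By \eqref{eq:mu1} and \eqref{eq:muk}, its channel satisfies
\[
 \lmin1\ge\cos^2(\pi/2k)-2\gamma-8/T,\qquad\lmin k\ge\tfrac14-2k\gamma-8/T .
\]
We choose $\gamma$ and $T$ so that these bounds exceed $a$ and $1/5$, respectively.

\textit{Step 3: an approximate kernel vector.}
Put $B=64Td$ and
\[
 \Psi(w)=\Big(\frac1B\sum_{j=0}^{B-1}(-w)^j\Big)^d,\qquad\nu=\Psi(\mu).
\]
The coefficient of $w^j$ in $\Psi$ has sign $(-1)^j$, the absolute coefficients sum to one, and $\deg\Psi\le\gamma'M$. The measure $\mu^{*j}$ is supported on vectors $\chi_J$ with $|J|\le j$ and $|J|\equiv j\pmod2$. Hence $\|\nu\|_1\le1$, and $\nu(g)\ge0.9$ by \eqref{eq:parity}.

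Both $\Phi$ and $\Psi$ are bounded by one on the unit circle. Write $w=-e^{i\alpha}$ with $|\alpha|\le\pi$. If $|\alpha|\le1/(e^2Td)$, then \eqref{eq:moments} and Taylor's theorem give
\[
 |\Phi(w)|\le\frac{(Td^2|\alpha|)^d}{d!}\le(eTd|\alpha|)^d\le e^{-d}.
\]
Otherwise, summing the geometric series gives
\[
 |\Psi(w)|\le\Big(\frac{\pi}{B|\alpha|}\Big)^d\le\Big(\frac{\pi e^2}{64}\Big)^d\le e^{-d}.
\]
Thus $|\Phi\Psi|\le e^{-d}$ on the circle. The polynomial $\Phi\Psi$ has at most $65Td^2$ coefficients. By Parseval's identity and Cauchy--Schwarz, their absolute values sum to at most $\beta:=\sqrt{65T}\,d\,e^{-d}$. Hence $\xi=p*\nu$ satisfies $\|\xi\|_1\le\beta$.

Apply Lemma~\ref{lem:pair} with $f=g$ and with $\mathcal S$ the family of all sets. Since $d=\Theta(\sqrt{\log n})$, both lower bounds follow.
\end{proof}

\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}
Let $\widehat\lambda_P$ and $\widehat m_P$ be the averages of $y^P$ over $N$ snapshots of the channel and of $\cP(\sigma)$, respectively. By \eqref{eq:unbiased}, they have means $\lambda_P$ and $\lambda_P\tr(P\sigma)$, and variances at most $3^k/N$.

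Let $\widetilde\lambda_P$ be a nearest point to $\widehat\lambda_P$ in $\{t\in\mathbb R:|t|\ge\eta\}$. This set contains $\lambda_P$, so $|\widetilde\lambda_P-\lambda_P|\le2|\widehat\lambda_P-\lambda_P|$. Hence
\[
 \left|\frac{\widehat m_P}{\widetilde\lambda_P}-\tr(P\sigma)\right|\le\frac{|\widehat m_P-\lambda_P\tr(P\sigma)|+2|\widehat\lambda_P-\lambda_P|}{\eta}.
\]
By Minkowski's inequality, the estimator $\sum_P\alpha_P\widehat m_P/\widetilde\lambda_P$ has root mean squared error at most $3\|\alpha\|_1\eta^{-1}\sqrt{3^k/N}$. This is at most $\epsilon/2$ once $N\ge36\cdot3^k\|\alpha\|_1^2/(\eta\epsilon)^2$. Taking the median of independent runs, as in Appendix~\ref{app:upper}, completes the proof.\hfill$\square$

\end{document}
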